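# Exact Multi Change Point Clustering in Near-Linear Expected Time under Gaussian and Markov Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many offline change point estimators minimise a within-segment variance plus a penalty $\zeta$ per segment. Dynamic programming finds the minimiser in quadratic time. Its exact accelerations have near-linear guarantees only in special regimes, for example when the number of changes is proportional to the sample size $n$. We give a deterministic algorithm that always returns an exact minimiser, and we bound its expected running time in two models.

For least squares segmentation of an arbitrary signal in $\mathbb R^d$ plus Gaussian noise of variance $\sigma^2$, the time is $O(n(d+\log n)^2(1+\zeta/\sigma^2)\log^3n)$, whatever the number, spacing and size of the changes. For the nonparametric clustering variance of Banerjee, Lei and Mehrotra, applied to an inhomogeneous Markov chain with transition densities bounded above and below, the time is $n\,\mathrm{polylog}(n)$. Here $\zeta$ must be polylogarithmic and at least a large multiple of $\log n$, and the marginal laws must satisfy a regularity condition. Uniformly analytic densities satisfy it however they vary in time.

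Some assumption on the data is needed. Under the orthogonal vectors conjecture, no algorithm minimises the penalised clustering variance in time $O(n^{2-c})$, $c>0$, on all univariate inputs with ties allowed. On every input, however, stopping our search early gives an error of at most $\varepsilon\zeta$ per segment in time $O(\varepsilon^{-1}n\log^2n)$. All running times count arithmetic operations.

## 1 INTRODUCTION

Splitting a sequence into homogeneous stretches by least squares goes back to Fisher (1958) and Bellman (1961). Most statistical theory for this method concerns the exact minimiser of a penalised criterion. For long sequences, computing that minimiser is the bottleneck.

Banerjee, Lei and Mehrotra (2026) met this obstacle in their study of nonparametric change points in Markov chains. Let $X_1,\dots,X_n$ be real observations. Write $\hat F_I$ for the empirical distribution function over an interval $I$ of times, and $\hat F_n$ for that of the whole sample. Their risk is the clustering variance

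$$\sum_{\text{segments }I}|I|\int \hat F_I(u)\bigl(1-\hat F_I(u)\bigr)\,d\hat F_n(u),\tag{1.1}$$

to which a penalty $\zeta$ per segment is added. They minimise (1.1) by mixed-integer programming, and report about 90 seconds for $n=500$. Dynamic programming also solves the problem exactly, but it examines all $n(n+1)/2$ possible segments.

This paper shows that, under noise, almost all of these segments can be skipped. Two observations are behind this.

First, an optimal segment contains no subinterval that would pay for two more cuts. Its centred partial sums therefore obey a square-root bound, even for adversarial data. Consider all segments whose endpoints lie in two blocks of length $\ell$ at distance $w$. If we fit them all with one common centre, any optimal segment among them loses only $O(\zeta\ell/w)$. With the centre frozen, the two endpoints can be optimised separately.

Second, a pair of blocks has to be refined only if it contains a near-tie for the optimum. Noise makes near-ties rare. Scan the blocks from left to right. A block that comes close to the current record has a comparable chance of beating it by a clear margin, and this eliminates all earlier blocks.

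Our contributions are as follows.

- **Exact multivariate segmentation for every signal.** Under additive Gaussian noise, with dimension and $\zeta/\sigma^2$ polylogarithmic in $n$, the exact minimiser is found in near-linear expected time (Theorem 3). The signal need not be piecewise constant.
- **Exact nonparametric segmentation of Markov chains.** The same holds for (1.1), under two-sided bounds on the transition densities, a regularity condition on the marginals, and a polylogarithmic penalty $\zeta\ge C\log n$ (Theorem 4 and Corollary 1).
- **The worst case.** Under the orthogonal vectors conjecture, exact minimisation needs essentially quadratic time, already for univariate data with ties (Theorem 2). An error of $\varepsilon\zeta$ per segment can always be achieved in time $O(\varepsilon^{-1}n\log^2n)$ (Theorem 1).

*The paper is organised as follows.* §2 reviews earlier work and §3 fixes the problem. §4 states the results and sketches the main proof. §5 describes the algorithm, and §6 discusses limitations. All proofs are in Appendix A.

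## 2 BACKGROUND AND RELATED RESEARCH

The penalised problem is solved by the quadratic recursion of Jackson et al. (2005). PELT (Killick et al., 2012) prunes this recursion. It has linear expected cost in a model where the number of changes grows linearly with $n$, but it gains little when segments are long.

Functional pruning (Rigaill, 2015; Maidstone et al., 2017) is very fast in experiments for one parameter, with a quadratic worst case. Its multivariate versions are effective only in low dimension (Pishchagina et al., 2024). New pruning rules continue to appear, such as Papillon (2026) for univariate data. Near-linear expected time has been proved for online statistics with a *single* change (Romano et al., 2023), with a power of $\log n$ that grows with the dimension (Pishchagina et al., 2023).

The risk (1.1) is a kernel least squares criterion in the sense of Arlot et al. (2019). The exact algorithms for such criteria are quadratic (Celisse et al., 2018). Faster methods change the statistic or the search, for instance by discretising the integral (Haynes et al., 2017) or by using another criterion (Runge et al., 2026). Song (2026) gives a recent survey.

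Guha et al. (2006) approximate the least squares cost within a factor $1+\epsilon$, in time polynomial in $1/\epsilon$. For noisy data that cost is of order $n$. An error comparable to one penalty then requires $\epsilon\approx\zeta/n$, and the speed is lost.

**Open Question.** Can the exact minimiser be computed in provably near-linear time when the number of changes is unrestricted and the data are multivariate or the criterion is nonparametric?

To our knowledge, Theorems 3 and 4 are the first results of this kind.

**Remark 1.** Several ingredients are classical. That optimal segments pass local tests is a standard step in consistency proofs, as in Wang et al. (2020). Our block pairs are the interaction lists of Greengard and Rokhlin (1987). Coarse-to-fine dynamic programming appears in Raphael (2001). Bounding running time through near-ties is a principle of smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006). Lemma 4 is in the spirit of Nazarov (2003), and Lemma 5 adapts the chain argument of Erdős (1945).

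## 3 PROBLEM STATEMENT

Let $Y_1,\dots,Y_n$ lie in a Hilbert space, with $n\ge3$. For integers $s\le t$ and a vector $\mu$, put

$$c_\mu(s,t)=\sum_{s<i\le t}\|Y_i-\mu\|^2,\qquad c(s,t)=\min_\mu c_\mu(s,t).$$

The minimum is attained at the mean $\bar Y_{(s,t]}$. A segmentation $\tau$ is a sequence $0=\tau_0<\dots<\tau_{L+1}=n$. For a penalty $\zeta>0$, the objective is

$$\mathrm{BIC}_\zeta(\tau)=\sum_{l=0}^{L}c(\tau_l,\tau_{l+1})+(L+1)\zeta .$$

Let $M(t)$ be the minimum of this objective for the first $t$ observations. Then $M(0)=0$ and

$$M(t)=\min_{s<t}\{M(s)+c(s,t)+\zeta\}.$$

We consider two cases.

**Least squares.** Here $Y_i\in\mathbb R^d$.

**Clustering variance.** Here $Y_i=\phi(X_i)$, where $\phi(x)=\mathbf 1[x\le\cdot\,]\in L^2(\hat F_n)$. The mean over $I$ is $\hat F_I$, and the total cost is (1.1). So the minimiser of $\mathrm{BIC}_\zeta$ is the estimator of Banerjee et al. (2026).

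**Cost model.** Arithmetic operations and comparisons have unit cost. Let $T$ be the time needed to answer a query $\langle Y_i,\sum_{a<j\le b}Y_j\rangle$.

For least squares, prefix sums give $T=O(d)$. For the clustering variance, $\langle Y_i,Y_j\rangle=\min(z_i,z_j)$, where $z_i$ is the $\hat F_n$-mass of $[X_i,\infty)$. A query then needs the count and the sum of those $z_j$, $a<j\le b$, that lie below $z_i$. A persistent search tree (Driscoll et al., 1989) gives $T=O(\log n)$ after $O(n\log n)$ preprocessing. The same applies to other finite integrating measures, such as Anderson–Darling weights.

## 4 THEORETICAL RESULTS

All upper bounds refer to Algorithm 1 in §5. Its only inputs are the data, $\zeta$, and an accuracy $\varepsilon\in[0,1]$.

### 4.1 Arbitrary Data

**Theorem 1.** *On every input, the output $\hat\tau$ of Algorithm 1 satisfies*

$$\mathrm{BIC}_\zeta(\hat\tau)\le\min_\tau\mathrm{BIC}_{(1+\varepsilon)\zeta}(\tau).$$

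*For $\varepsilon>0$ the running time is $O(\varepsilon^{-1}n(T+\log n)\log n)$. For $\varepsilon=0$ the output is an exact minimiser, and the time is $O(n^2(T+\log n))$.*

The error is measured against the penalty and not against the total cost. An oracle inequality that compares the minimiser with one reference segmentation therefore carries over, with the reference penalty multiplied by $1+\varepsilon$.

The *orthogonal vectors* problem asks whether two sets of $N$ vectors in $\{0,1\}^p$ contain an orthogonal pair, one vector from each set. The orthogonal vectors conjecture states that for every $c>0$ there is a $C$ such that the problem with $p=\lceil C\log N\rceil$ cannot be solved in time $O(N^{2-c})$. In the standard machine model it follows from the strong exponential time hypothesis (Williams, 2005).

**Theorem 2.** *Assume the orthogonal vectors conjecture, and let $c>0$. No algorithm finds an exact minimiser of the penalised clustering variance in time $O(n^{2-c})$ on all inputs. The hard inputs are univariate, take $O(\log n)$ distinct values, and have $\zeta=O(\log^3n)$. The same conclusion holds for least squares in dimension $O(\log n)$. The implied constants depend on $c$.*

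### 4.2 Exact Change Point Detection under Noise

From now on $\varepsilon=0$, so the output is exact on every input. The assumptions below affect only the running time.

**Assumption 1.** $Y_i=\theta_i+\xi_i$ in $\mathbb R^d$. The $\xi_i$ are i.i.d. $N(0,\sigma^2I_d)$, and $(\theta_i)$ is any sequence independent of them.

**Theorem 3.** *Under Assumption 1, for every $\zeta>0$, Algorithm 1 runs in time*

$$O\bigl(n\,(d+\log n)^2\,(1+\zeta/\sigma^2)\log^3n\bigr),$$

*both with probability at least $1-n^{-2}$ and in expectation. The implied constant is universal.*

**Remark 2.** The sequence $(\theta_i)$ may be random. The theorem therefore covers any Gaussian noise whose joint covariance dominates $\sigma^2I$, such as a stationary Gaussian autoregression with nondegenerate innovations.

For the clustering variance we make two assumptions. The criterion depends only on ranks, so it suffices that they hold after a strictly increasing transformation of the data.

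**Assumption 2.** $(X_i)$ is a Markov chain on $[0,1]$ whose kernels may change at every step. The initial density and all transition densities take values in $[\alpha,1/\alpha]$, for some $\alpha\in(0,1)$.

Let $F_i$ be the distribution function of $X_i$. Let $\operatorname{dist}$ denote distance in the supremum norm.

**Assumption 3.** For some $k\ge1$ there is a linear space $\mathcal V$ of functions on $[0,1]$ such that $\operatorname{Lip}(G)\le k\|G\|_\infty$ for all $G\in\mathcal V$, and

$$\sum_{i\in I}\operatorname{dist}(F_i,\mathcal V)\le3\alpha^{-1}\sqrt{|I|}\qquad\text{for every interval }I .$$

This limits how rapidly a difference between marginal laws can oscillate in space. It places no lower bound on the size of a change.

**Theorem 4.** *There is a constant $C_\alpha$ with the following property. Under Assumptions 2 and 3, if $\zeta\ge C_\alpha\log n$, then Algorithm 1 minimises the penalised clustering variance in time at most*

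$$C_\alpha\,k^5\,\zeta\,n\log^5n,$$

*both with probability at least $1-n^{-2}$ and in expectation.*

**Corollary 1.** *Let Assumption 2 hold with $\alpha$ fixed, and let $\zeta=(\log n)^2$. The expected time is $n\,\mathrm{polylog}(n)$ in each of the following cases.*

*(a) The chain is piecewise homogeneous, the changes are at least $\sqrt n$ apart, and the stationary distribution functions lie in a fixed finite-dimensional space of Lipschitz functions. This includes every fixed finite set of kernels.*

*(b) The initial density and the transition densities $y\mapsto p_i(x,y)$ extend analytically to a fixed complex neighbourhood of $[0,1]$, with a fixed bound. The kernels may vary arbitrarily with $i$.*

**Tightness.** Linear time is needed to read the data, so these bounds are optimal up to logarithmic factors when $d$, $k$ and the normalised penalty are polylogarithmic. By Theorem 2, they cannot be extended to all inputs unless the orthogonal vectors conjecture fails.

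**Choice of penalty.** The penalty in Corollary 1 is the one that Banerjee et al. (2026) use in practice. In Theorem 3, any penalty of order $\sigma^2d\log n$ gives a time of $n$ times a fixed polynomial in $d$ and $\log n$.

**Sketch of Proof of Theorems 3 and 4.**

1. Bound the time by the total size of the block pairs that are refined (Proposition 1).
2. Show that a refined pair contains a near-optimal last change (Proposition 2).
3. Move all such near-optima to a common right endpoint, and show that each has a visible jump (Lemma 2).
4. Perturb the data on the two sides of that jump. A near-record becomes a clear record with comparable probability (Lemmas 4–6).
5. Conclude that each of a few classes contains only $O(\log n)$ near-optimal blocks (Lemma 3).

## 5 COMPUTATION

A *block* of size $\ell\in\{1,2,4,\dots\}$ is a set $\{i\ell,\dots,(i+1)\ell-1\}$ with $i\ge0$. Its *parent* is the block of size $2\ell$ containing it.

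A *node* is a pair $(A,B)$ of blocks of the same size $\ell$, with $A$ before $B$. If $\ell>1$, we require at least one block of size $\ell$ to lie between them. For a node, put

$$a=\max A,\qquad b=\min B,\qquad w=b-a\ge\ell,\qquad \mu=\bar Y_{(a,b]},\qquad \eta=\frac{48\zeta(\ell-1)}{w}.$$

We call $(a,b]$ the *core* of the node. The algorithm computes numbers $\tilde M(t)$ in increasing order of $t$. For $t\in B$ with $t\le n$, define

$$U(A,B,t)=\min_{s\in A}\bigl\{\tilde M(s)+c_\mu(s,a)\bigr\}+c_\mu(a,t)+\zeta .$$

The minimum over $s$ does not depend on $t$. If $\ell=1$, then $\eta=0$ and $U=\tilde M(a)+c(a,t)+\zeta$.

The *roots* at time $t$ are $(\{t-1\},\{t\})$ and the nodes $(A,B)$ with $t\in B$ such that a block separates $A$ from $B$, but no block of size $2\ell$ separates their parents. The first components of the roots partition $\{0,\dots,t-1\}$. Each $B$ belongs to at most three roots, and roots have $w\le2\ell+1$.

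**Algorithm 1.** Set $\tilde M(0)=0$. For $t=1,\dots,n$:

1. Put the roots in a priority queue, with keys $U-\eta$.
2. Remove the node $(A,B)$ with the smallest key.
3. If $\eta\le\varepsilon\zeta$, set $\tilde M(t)=U(A,B,t)$, record the minimising $s$, and go to the next $t$.
4. Otherwise *expand* the node. Insert the two nodes $(A',B')$, where $A'$ is a half of $A$ and $B'$ is the half of $B$ containing $t$. Return to step 2.

Finally, follow the recorded values of $s$ back from $n$. Each node is built when first needed. Its values of $U$ are stored for all $t\in B$ and reused.

**Proposition 1.** *Let $S$ be the sum of the sizes $\ell$ of the distinct nodes that are ever expanded. The running time is $O\bigl((T+\log n)(n\log n+S)\bigr)$.*

Call $(s,t]$ *$z$-regular* if

$$\Bigl\|\sum_{u<i\le u'}\bigl(Y_i-\bar Y_{(s,t]}\bigr)\Bigr\|^2\le z\,(u'-u)\qquad\text{whenever }s\le u<u'\le t .$$

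**Proposition 2.** *For every $4\zeta$-regular interval $(s,t]$,*

$$\tilde M(t)\le\tilde M(s)+c(s,t)+(1+\varepsilon)\zeta .$$

*If $\varepsilon=0$, then $\tilde M=M$. In that case every node $(A,B)$ expanded at time $t$ has some $s\in A$ with*

$$M(s)+c(s,t)+\zeta\le M(t)+\eta.\tag{5.1}$$

## 6 CONCLUSION

In the Gaussian and Markov models of §4.2, exact penalised segmentation takes near-linear expected time, although the worst case is conditionally quadratic. In particular, under the assumptions of Corollary 1, the nonparametric estimator of Banerjee et al. (2026) can be computed without an integer programming solver and without changing its definition.

**Limitations and future outlook.** The constants and the powers of $\log n$ are large and have not been optimised. We make no claim about practical speed and report no experiments.

Assumption 2 is stronger than the regeneration condition of Banerjee et al., and it excludes the integer-valued chain in their simulation. Theorem 1 still applies there. Theorem 4 does not cover small penalties. We do not treat a prescribed number of changes, or kernels without fast queries. The inputs in Theorem 2 have ties, and we have not proved hardness for distinct observations.

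## References

Arlot, S., Celisse, A., and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. *J. Mach. Learn. Res.* 20.

Banerjee, I., Lei, J., and Mehrotra, S. (2026). Nonparametric multi change point detection for Markov chains via adaptive clustering. arXiv:2607.12369.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

Bellman, R. (1961). On the approximation of curves by line segments using dynamic programming. *Commun. ACM* 4.

Celisse, A., Marot, G., Pierre-Jean, M., and Rigaill, G. (2018). New efficient algorithms for multiple change-point detection with reproducing kernels. *Comput. Statist. Data Anal.* 128.

Driscoll, J., Sarnak, N., Sleator, D., and Tarjan, R. (1989). Making data structures persistent. *J. Comput. System Sci.* 38.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51.

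Fisher, W. D. (1958). On grouping for maximum homogeneity. *J. Amer. Statist. Assoc.* 53.

Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. *J. Comput. Phys.* 73.

Guha, S., Koudas, N., and Shim, K. (2006). Approximation and streaming algorithms for histogram construction problems. *ACM Trans. Database Syst.* 31.

Haynes, K., Fearnhead, P., and Eckley, I. (2017). A computationally efficient nonparametric approach for changepoint detection. *Stat. Comput.* 27.

Jackson, B. et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Process. Lett.* 12.

Killick, R., Fearnhead, P., and Eckley, I. (2012). Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.* 107.

Maidstone, R., Hocking, T., Rigaill, G., and Fearnhead, P. (2017). On optimal multiple changepoint algorithms for large data. *Stat. Comput.* 27.

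Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807.

*Papillon: pruning dynamic programming for univariate changepoint detection by comparing means* (2026). arXiv:2612.34762.

Pishchagina, L., Rigaill, G., and Runge, V. (2024). Geometric-based pruning rules for change point detection in multiple independent time series. *Computo*.

Pishchagina, L., Romano, G., Fearnhead, P., Runge, V., and Rigaill, G. (2023). Online multivariate changepoint detection: leveraging links with computational geometry. arXiv:2311.01174.

Raphael, C. (2001). Coarse-to-fine dynamic programming. *IEEE Trans. Pattern Anal. Mach. Intell.* 23.

Rigaill, G. (2015). A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. *J. Soc. Fr. Stat.* 156.

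Romano, G., Eckley, I., Fearnhead, P., and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. *J. Mach. Learn. Res.* 24.

Runge, V., Kostic, A., Combeau, A., and Romano, G. (2026). Exact multiple change-point detection via smallest valid partitioning. arXiv:2602.04322.

Song, H. (2026). Nonparametric change-point analysis: representations, calibration, and localization. arXiv:2611.32158.

Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51.

Wang, D., Yu, Y., and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. *Electron. J. Stat.* 14.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348.

# A Proofs

## A.1 Proof of Theorems 3 and 4

We state six lemmas and deduce the theorems from them. The lemmas are proved in §A.2–A.5.

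**Lemma 1.**

*(a) If (5.1) holds for some $\eta\ge0$, then $(s,t]$ is $(2\zeta+\eta)$-regular. In particular, every segment of a minimiser of $\mathrm{BIC}_\zeta$ is $2\zeta$-regular.*

*(b) Let $(A,B)$ be a node with core mean $\mu$ and tolerance $\eta$. If $s\in A$, $t\in B$ and $(s,t]$ is $4\zeta$-regular, then $c_\mu(s,t)\le c(s,t)+\eta$.*

Fix a block $B$ of size $\ell$, with $b=\min B$, and fix a power of two $D$. Let $N(B,D)$ be the number of expanded nodes $(A,B)$ with $D\le w<2D$. Summing over $\ell$, $D$ and $B$ gives

$$S\le Cn\log^2n\,\max_{B,D}N(B,D).\tag{A.1}$$

Let $\kappa\ge64$ be a power of two, chosen later, and put $\Lambda=\kappa\ell$. If $\Lambda>D/4$, then $N(B,D)\le D/\ell+1\le4\kappa+1$. So we assume $\Lambda\le D/4$ from now on. Put

$$\Delta=22\,\zeta\sqrt{\ell/D},\qquad \mu^\circ=\bar Y_{(b-D/2,\,b]} .$$

A *fit* is a segmentation of $(0,b]$ into at least two segments, together with an arbitrary centre for each segment. Let $\mu_i$ be the centre used at time $i$. The *value* of the fit is

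$$\sum_{i\le b}\bigl(\|\mu_i\|^2-2\langle\mu_i,Y_i\rangle\bigr)+\zeta\cdot(\text{number of segments}).$$

This is its penalised cost minus $\sum_{i\le b}\|Y_i\|^2$, a term common to all fits. The value is affine in the data.

Write the last two segments as $(s',s]$ and $(s,b]$. The *jump* $v$ is the centre of the first minus the centre of the second. The fit is *admissible* if $s\le b-D$ and the last centre is within $\sqrt{6\zeta/D}$ of $\mu^\circ$.

For powers of two $\lambda\le\Lambda$, define

$$\delta_\lambda^2=\frac{\zeta}{8\lambda}\quad(\lambda<\Lambda),\qquad \delta_\Lambda^2=\frac{\zeta}{6D}.$$

In both cases

$$\lambda\delta_\lambda^2\ge\frac{\zeta\Lambda}{6D}.\tag{A.2}$$

For $j\ge1$ with $j\lambda\le b-D$, let $\mathcal C_{\lambda,j}$ be the class of admissible fits satisfying

$$j\lambda\le s<(j+1)\lambda,\qquad s'\le(j-1)\lambda,\qquad\|v\|\ge\delta_\lambda .$$

**Lemma 2.** *Suppose $(A,B)$ is counted in $N(B,D)$ and $0\notin A$. Then some class $\mathcal C_{\lambda,j}$ contains a fit with $s\in A$ whose value is within $\Delta$ of the infimum over all admissible fits. Its jump is $v=\bar Y_I-\bar Y_J$, where $I=(s',s]$ and $J=(s,t]$ for some $t\in B$. Moreover,*

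$$\|v\|^2\ge\frac{\zeta}{2\min(|I|,|J|)}.$$

Call a real random variable $f$ *spread* if, for every $x$,

$$\mathbb P(f\le x+\Delta)\le e^{16}\,\mathbb P(f<x-\Delta)+1/n .$$

**Lemma 3.** *Let $f_1,\dots,f_m$, with $m\le n$, be adapted to a filtration $(\mathcal G_j)$. Suppose each $f_j$ is spread conditionally on $\mathcal G_{j-1}$. Then, for every $N\ge1$,*

$$\mathbb P\Bigl(\#\{j:f_j\le\min_if_i+\Delta\}>N\Bigr)\le e\,n\,(1+e^{-16})^{-N}.$$

**Lemma 4.** *Let $Z\sim N(0,\sigma^2I_d)$ and $r=\sqrt d+\sqrt{2\log n}$. Let $f$ be a finite infimum of affine functions on $\mathbb R^d$ whose gradients all have norm at least $12r\Delta/\sigma$. Then $f(Z)$ is spread.*

Here and below, a finite infimum is one that takes finite values; the family may be infinite.

**Lemma 5.** *Let $m\ge64\log n$. Suppose $f:\{0,1\}^m\to\mathbb R$ decreases by at least $2\gamma$ whenever a $0$ is changed to a $1$. If $\gamma\sqrt{m/\log n}>2\Delta$, then $f$ is spread under the uniform law.*

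The last lemma concerns the Markov model. There $\|v\|\le1$ for the fits of Lemma 2, so only classes with $\delta_\lambda\le1$ matter. For these, put

$$k_\lambda=\min\{2k,\ 1/(\alpha\delta_\lambda)\},\qquad q=\lceil8k_\lambda\rceil\le9k_\lambda,\qquad\gamma_\lambda=\frac{\alpha\delta_\lambda}{4q}.$$

Divide $[0,1]$ into $q$ equal cells. A *type* is an ordered pair $(E,E')$ of cells with exactly one cell between them. There are at most $2q\le36k$ types. A fit *has type* $(E,E')$ if

$$\langle v,\phi(x)-\phi(x')\rangle\ge\gamma_\lambda\qquad\text{for all observed values }x\in E,\ x'\in E'.$$

**Lemma 6.** *Under the hypotheses of Theorem 4, with probability at least $1-n^{-3}$, every fit supplied by Lemma 2, for any $B$ and $D$, has some type.*

**The common construction.** Fix $\lambda$, and restrict $j$ to one residue class modulo 3. Define the windows

$$W_j^-=((j-1)\lambda,\ j\lambda],\qquad W_j^+=((j+1)\lambda,\ (j+2)\lambda].$$

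They are pairwise disjoint. They lie in $(0,b-D/2]$, so their contents do not affect $\mu^\circ$.

Take a fit in $\mathcal C_{\lambda,j}$. The window $W_j^-$ lies in its penultimate segment. The window $W_j^+$, and both windows of every later index, lie in its last segment. This has two consequences:

- Moving a vector $y$ from the sum over $W_j^+$ to the sum over $W_j^-$ changes the value by $-2\langle v,y\rangle$.
- The same operation at a later index leaves the value unchanged.

**Proof of Theorem 3.** Condition on $(\theta_i)$, and put

$$Z_j=(2\lambda)^{-1/2}\Bigl(\sum_{i\in W_j^-}\xi_i-\sum_{i\in W_j^+}\xi_i\Bigr).$$

These vectors are i.i.d. $N(0,\sigma^2I_d)$. They are independent of the component of the noise orthogonal to them. Condition on that component too. This fixes $\mu^\circ$, and hence the classes $\mathcal C_{\lambda,j}$. Discard the empty classes, and let $f_j$ be the infimum of the value over $\mathcal C_{\lambda,j}$.

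By the two consequences above, $f_j$ depends only on the $Z_i$ with $i\le j$. As a function of $Z_j$, it is an infimum of affine functions with gradients $-\sqrt{2\lambda}\,v$. By (A.2), these gradients have norm at least $\sqrt{\zeta\kappa\ell/(3D)}$.

Choose $\kappa$ of order $1+(d+\log n)\zeta/\sigma^2$, with a large constant. Then Lemma 4 shows that $f_j$ is conditionally spread.

Apply Lemma 3 with $N=C\log n$, and take a union bound over $B$, $D$, $\lambda$ and the residue class. With probability at least $1-n^{-2}$, each of these sequences has at most $C\log n$ indices within $\Delta$ of its minimum.

Every class consists of admissible fits. So, by Lemma 2, each counted block $A$ with $0\notin A$ meets $[j\lambda,(j+1)\lambda)$ for one of these indices. That interval meets $\max(1,\lambda/\ell)$ blocks of size $\ell$. Therefore

$$N(B,D)\le1+C\log n\sum_{\lambda\le\Lambda}\max(1,\lambda/\ell)\le C'(\kappa+\log n)\log n.\tag{A.3}$$

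Now use (A.1) and Proposition 1 with $T=O(d)$. This gives the stated time. The exceptional event contributes $O(d+\log n)$ to the expectation, by the worst-case bound in Theorem 1. ∎

**Proof of Theorem 4.** In this proof $C$ denotes constants depending only on $\alpha$. Take $\kappa$ of order $k^4\zeta\log n$, with a large constant.

*Step I: free sites.* Generate the chain using i.i.d. Bernoulli$(\alpha)$ flags $\omega_i$. If $\omega_i=1$, then $X_i$ is a fresh uniform variable. If $\omega_i=0$, it is drawn from the density $(p_i(X_{i-1},\cdot)-\alpha)/(1-\alpha)$, with the initial density in place of $p_1$.

Call site $i$ *free* if $\omega_i=\omega_{i+1}=1$. The value at a free site influences no other observation. So, given the flags and the values at all other sites, the free values are i.i.d. uniform.

*Step II: active pairs.* Fix $\lambda$ with $\delta_\lambda\le1$, a residue class, and a type $(E,E')$. Since $\zeta$ is large and $\Lambda\ge64$, we have $\lambda\ge2$.

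Pair each even $i\in W_j^-$ with $i+2\lambda\in W_j^+$. Call the pair *active* if both sites are free, one value lies in $E$, and the other lies in $E'$. The number $m_j$ of active pairs is binomial with mean $\lambda\alpha^4/q^2$.

This mean exceeds any prescribed multiple of $\log n$, once our constants are large. For $\lambda<\Lambda$, this follows from

$$\lambda/q^2\ge\lambda\alpha^2\delta_\lambda^2/81=\alpha^2\zeta/648 .$$

For $\lambda=\Lambda$, it follows from $q\le18k$ and the choice of $\kappa$.

Since $\delta_\lambda^2\ge\zeta/(8n)$, we have $q\le C\sqrt n$. So the number of choices of $B$, $D$, $\lambda$, $j$ and type is polynomial in $n$. By Chernoff's bound, with probability at least $1-n^{-3}$,

$$m_j\ge\frac{\lambda\alpha^4}{2q^2}\ge64\log n\tag{A.4}$$

for all of them.

*Step III: spread.* Condition on everything except the order of the two values within each active pair. This fixes $\hat F_n$, and hence the Hilbert space. It also fixes $\mu^\circ$, the classes, the types of fits, and the numbers $m_j$. Assume (A.4).

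The orders are independent fair bits. Let a bit equal $1$ when the value in $E$ is on the left. Let $f_j$ be the infimum of the value over the fits in $\mathcal C_{\lambda,j}$ of type $(E,E')$, discarding empty classes.

Then $f_j$ does not depend on the bits of later indices. It decreases by at least $2\gamma_\lambda$ when one of its own bits changes from $0$ to $1$. By (A.2), (A.4) and $q\le18k$,

$$\gamma_\lambda\sqrt{\frac{m_j}{\log n}}\ \ge\ \frac{\alpha^3\sqrt{\lambda\delta_\lambda^2}}{4\sqrt2\,q^2\sqrt{\log n}}\ \ge\ \frac{1}{Ck^2}\sqrt{\frac{\zeta\kappa\ell}{D\log n}}\ >\ 2\Delta .$$

Lemma 5 shows that $f_j$ is conditionally spread.

*Step IV: counting.* Apply Lemma 3 and a union bound as before, now over types as well. By Lemmas 2 and 6, the count (A.3) holds with an extra factor $36k$. Hence, with probability at least $1-n^{-2}$,

$$\max_{B,D}N(B,D)\le Ck^5\zeta\log^2n .$$

Now (A.1) and Proposition 1, with $T=O(\log n)$, give the stated time. The bound in expectation again follows from Theorem 1. ∎

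**Proof of Corollary 1.** In case (a), let $\mathcal V$ be the given space. It has finite dimension, so $k$ can be taken constant. By the minorisation, the distance from $F_i$ to the current stationary law decays geometrically at rate $1-\alpha$. These distances sum to at most $1/\alpha$ over each regime. An interval $I$ meets at most $2+|I|/\sqrt n\le3\sqrt{|I|}$ regimes, so Assumption 3 holds.

In case (b), the marginal densities are mixtures of the given densities and have the same analytic bound. Each $F_i$ is therefore within $n^{-1/2}$ of a polynomial of degree $O(\log n)$. Let $\mathcal V$ be the space of these polynomials. Markov's inequality for polynomials gives $k=O(\log^2n)$.

In both cases $(\log n)^2\ge C_\alpha\log n$ for large $n$, and Theorem 4 applies. ∎

## A.2 Proof of Lemma 1

Write $\bar\mu=\bar Y_{(s,t]}$.

(a) Cut $(s,t]$ at $u$ and $u'$. Keep the centre $\bar\mu$ on the outer pieces, and use the mean of $(u,u']$ on the middle piece. This adds at most $2\zeta$ to the penalty. It reduces the cost by

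$$\frac{1}{u'-u}\Bigl\|\sum_{u<i\le u'}(Y_i-\bar\mu)\Bigr\|^2 .$$

The resulting total is at least $M(t)$. By (5.1), the reduction is therefore at most $2\zeta+\eta$.

(b) The vectors $Y_i-\bar\mu$ sum to zero over $(s,t]$. Hence $w(\mu-\bar\mu)$ is minus their sum over $(s,a]\cup(b,t]$. Each of these two pieces has length at most $\ell-1$, so

$$\|\mu-\bar\mu\|\le\frac{2\sqrt{4\zeta(\ell-1)}}{w}.$$

Since $t-s\le3w$,

$$c_\mu(s,t)-c(s,t)=(t-s)\|\mu-\bar\mu\|^2\le\frac{48\zeta(\ell-1)}{w}.\qquad∎$$

## A.3 Proof of Lemma 2

Suppose the node is expanded at time $t\in B$. Proposition 2 gives $s\in A$ satisfying (5.1). Because $\ell\le D/256$, we have $\eta\le48\zeta\ell/D\le\zeta/2$. Also $1\le s\le b-D$ and $t-s\le3D$.

Put $J=(s,t]$ and $\bar\mu=\bar Y_J$. By Lemma 1(a), $J$ is $3\zeta$-regular. Therefore

$$\|\bar\mu-\mu^\circ\|^2\le6\zeta/D,\qquad\Bigl\|\sum_{b<i\le t}(Y_i-\bar\mu)\Bigr\|^2\le3\zeta\ell.\tag{A.5}$$

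Take an optimal segmentation of $(0,s]$, with the segment means as centres. Append $(s,b]$ with centre $\bar\mu$. This fit is admissible by (A.5).

*Its value.* We compare penalised costs, which differ from values by a common term. By (5.1), the penalised cost of our fit is at most

$$M(t)+\eta-c_{\bar\mu}(b,t).$$

Take any admissible fit, with last centre $\mu'$. Extending its last segment to $t$ shows that its penalised cost is at least $M(t)-c_{\mu'}(b,t)$. Now $\|\mu'-\bar\mu\|\le2\sqrt{6\zeta/D}$. By (A.5),

$$c_{\mu'}(b,t)-c_{\bar\mu}(b,t)=(t-b)\|\mu'-\bar\mu\|^2-2\Bigl\langle\mu'-\bar\mu,\sum_{b<i\le t}(Y_i-\bar\mu)\Bigr\rangle\le24\zeta\frac\ell D+17\zeta\sqrt{\frac\ell D}.$$

Adding $\eta$ and using $\sqrt{\ell/D}\le1/16$ gives a total of at most $\Delta$.

*Its jump.* Let $I=(s',s]$ be the penultimate segment. Merging $I$ and $J$ saves $\zeta$ and increases the cost by

$$\frac{|I||J|}{|I|+|J|}\|v\|^2\le\min(|I|,|J|)\,\|v\|^2 .$$

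The merged segmentation has penalised cost at least $M(t)$. By (5.1), the increase is thus at least $\zeta-\eta\ge\zeta/2$.

*Its class.* Let $\lambda$ be the largest power of two with $\lambda\le\Lambda$ and $2\lambda-1\le|I|$. Put $j=\lfloor s/\lambda\rfloor$. Then $0\le s'\le(j-1)\lambda$.

If $\lambda<\Lambda$, then $|I|<4\lambda$, so $\|v\|^2\ge\zeta/(8\lambda)$. If $\lambda=\Lambda$, then $|J|\le3D$ gives $\|v\|^2\ge\zeta/(6D)$. In both cases the fit lies in $\mathcal C_{\lambda,j}$. ∎

## A.4 Proofs of Lemmas 3, 4 and 5

**Proof of Lemma 3.** Put $x_j=\min_{i<j}f_i$. Call $j$ *near* if $f_j\le x_j+\Delta$, and *clear* if $f_j<x_j-\Delta$. The index $1$ counts as clear.

An index within $\Delta$ of the overall minimum is near, and it cannot precede a clear index. So if more than $N$ indices are counted, the last clear index is followed by at least $N$ near indices.

For a fixed $i$, consider the nonnegative product

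$$\prod_{j>i}\Bigl(1+e^{-16}\,\mathbf 1[j\text{ near but not clear}]-\mathbf 1[j\text{ clear}]\Bigr).$$

By the spread property with $x=x_j$, each factor has conditional mean at most $1+1/n$. The product therefore has mean at most $e$.

If $i$ is the last clear index and at least $N$ near indices follow it, the product is at least $(1+e^{-16})^N$. Markov's inequality and a union bound over $i$ complete the proof. ∎

**Proof of Lemma 4.** Let $\rho=1-1/(4r^2)$. Put $Z'=\rho Z+\sqrt{1-\rho^2}\,Z''$, where $Z''$ is an independent copy of $Z$. Then $Z'$ has the same law as $Z$. By Gaussian concentration, $\mathbb P(\|Z\|>r\sigma)\le1/n$.

Fix $Z$ with $\|Z\|\le r\sigma$ and $f(Z)\le x+\Delta$. Choose an affine function from the family whose value at $Z$ is at most $x+3\Delta/2$. Let $-g$ be its gradient.

With probability at least $1/7$, we have $\langle g,Z''\rangle\ge\sigma\|g\|$. Since $\sqrt{1-\rho^2}\ge1/(2r)$, on this event

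$$\langle g,Z'-Z\rangle\ge\sigma\|g\|\Bigl(\frac1{2r}-\frac1{4r}\Bigr)\ge3\Delta .$$

Hence $f(Z')<x-\Delta$. Averaging over $Z$ gives

$$\mathbb P(f(Z)\le x+\Delta)\le7\,\mathbb P(f(Z')<x-\Delta)+1/n.\qquad∎$$

**Proof of Lemma 5.** Put $r=\lfloor\sqrt{m/\log n}\rfloor$. Then $2\gamma r\ge\gamma\sqrt{m/\log n}>2\Delta$.

Among the points with exactly $l$ ones, let $\pi_l$ be the proportion with $f\le x+\Delta$, and let $\pi'_l$ be the proportion with $f<x-\Delta$. Changing $r$ uniformly chosen zeros into ones maps the uniform law on level $l$ to the uniform law on level $l+r$. It lowers $f$ by more than $2\Delta$. Thus $\pi_l\le\pi'_{l+r}$ whenever $l+r\le m$.

By Hoeffding's inequality, the levels above $m/2+\sqrt{m\log n}$ have total probability at most $n^{-2}$. For any other level, $l+r\le m/2+y$, where $y=2\sqrt{m\log n}\le m/4$. Therefore

$$\binom ml\Big/\binom m{l+r}\le\Bigl(\frac{m/2+y}{m/2-y}\Bigr)^r\le\Bigl(1+16\sqrt{\frac{\log n}{m}}\Bigr)^r\le e^{16}.$$

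Summing $2^{-m}\binom ml\pi_l$ over $l$ proves the lemma. ∎

## A.5 Proof of Lemma 6

Let $\bar F_I=|I|^{-1}\sum_{i\in I}F_i$. Two copies of the chain can be coupled to meet at each step with probability at least $\alpha$. So the Doob martingale of $\sum_{i\in I}\mathbf 1[X_i\le u]$, started at the beginning of $I$, has increments bounded by $1/\alpha$.

Apply Azuma's inequality on a grid of mesh $1/n$ in $u$. Then use monotonicity and the fact that $\bar F_I$ is $(1/\alpha)$-Lipschitz. With probability at least $1-n^{-3}$,

$$\|\hat F_I-\bar F_I\|_\infty\le C\sqrt{\frac{\log n}{|I|}}\qquad\text{for all intervals }I,\tag{A.6}$$

where $C$ depends only on $\alpha$. We work on this event.

Let $v=\hat F_I-\hat F_J$ be the jump of a fit from Lemma 2, regarded as a function on $[0,1]$. Put $h=\|v\|_\infty$. Then

$$h\ge\delta_\lambda,\qquad h^2\ge\frac{\zeta}{2\min(|I|,|J|)}.$$

Take $C_\alpha$ large. By (A.6), $v$ is uniformly within $h/20$ of $\bar F_I-\bar F_J$, which is $(1/\alpha)$-Lipschitz. By (A.6) and Assumption 3, $v$ is also within $h/20$ of an element of $\mathcal V$, and that element is $2kh$-Lipschitz. One of these two approximations has Lipschitz constant at most $hk_\lambda$.

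Choose $u^*$ with $|v(u^*)|=h$. If $|u-u^*|\le1/(4k_\lambda)$, then

$$|v(u)-v(u^*)|\le h/10+h/4<h/2 .$$

On this interval, $v$ has constant sign and $|v|\ge h/2$. Since $v(0)=v(1)=0$ almost surely, the interval lies inside $[0,1]$. Its length is at least $4/q$, so it contains three consecutive cells.

The middle cell has mass at least $\alpha/q$ under each $F_i$. Moreover,

$$\frac{\alpha}{2q}\ge\frac{\alpha^2\delta_\lambda}{18}\ge\frac{\alpha^2}{18}\sqrt{\frac{\zeta}{8n}}.$$

By (A.6), and with $C_\alpha$ large, the $\hat F_n$-mass of that cell is at least $\alpha/(2q)$.

For $x$ in the first cell and $x'$ in the third,

$$\langle v,\phi(x)-\phi(x')\rangle=\int_{[x,x')}v\,d\hat F_n .$$

This has a fixed sign, and its absolute value is at least $h\alpha/(4q)\ge\gamma_\lambda$. One of the two orderings of the outer cells is therefore a type of the fit. ∎

## A.6 Proofs of Propositions 1 and 2 and of Theorem 1

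**Proof of Proposition 1.** Store with each node the number $\|\sum_{a<i\le b}Y_i\|^2$. Adding one observation to an interval updates this number with two queries. A root has a core of length $O(\ell)$. The core of any other node extends the core of the node it came from by $O(\ell)$ observations. In both cases $O(\ell)$ queries suffice.

This number gives $\|\mu\|^2$. Together with prefix sums of $\|Y_i\|^2$, it also gives $c_\mu(a,b)$. A further $O(\ell)$ queries give $\|Y_i-\mu\|^2$ for all $i$ in $A\cup B$. From these we obtain the minimum over $s$ and all the values of $U$.

So a node is built in time $O(\ell T)$. It enters the queue at most once for each $t\in B$, which costs $O(\ell\log n)$ in total.

The sizes of the roots sum to $O(n\log n)$. Each expanded node gives rise to at most four nodes of half its size. The bound follows. ∎

**Proof of Proposition 2.** During the search at time $t$, the first components of the queued nodes partition $\{0,\dots,t-1\}$. Let $(s,t]$ be $4\zeta$-regular. By Lemma 1(b), the queued node containing $s$ has key at most $\tilde M(s)+c(s,t)+\zeta$.

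Every removed node therefore satisfies

$$U-\eta\le\tilde M(s)+c(s,t)+\zeta.\tag{A.7}$$

The last node removed has $\eta\le\varepsilon\zeta$. This proves the first claim.

Now let $\varepsilon=0$, and suppose $\tilde M=M$ before time $t$. Take $s$ to be an optimal last change for $t$. By Lemma 1(a), $(s,t]$ is $2\zeta$-regular, and the right side of (A.7) equals $M(t)$.

Since $c_\mu\ge c$, every value of $U$ is at least $M(t)$. Hence $\tilde M(t)=M(t)$. For an expanded node, (A.7) and $c_\mu\ge c$ show that the minimiser in the definition of $U$ satisfies (5.1). ∎

**Proof of Theorem 1.** Let $\tau$ minimise $\mathrm{BIC}_{(1+\varepsilon)\zeta}$. Lemma 1(a), applied with that penalty, shows that its segments are $4\zeta$-regular. Summing Proposition 2 along $\tau$ gives $\tilde M(n)\le\mathrm{BIC}_{(1+\varepsilon)\zeta}(\tau)$. Also $\mathrm{BIC}_\zeta(\hat\tau)\le\tilde M(n)$, because $c\le c_\mu$.

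If $\varepsilon>0$, an expanded node has $w<48\ell/\varepsilon$. Each $B$ belongs to $O(1/\varepsilon)$ such nodes, so $S=O(\varepsilon^{-1}n\log n)$. If $\varepsilon=0$, there are $O(n^2/\ell^2)$ nodes of size $\ell$, so $S=O(n^2)$. Proposition 1 gives both running times. ∎

## A.7 Proof of Theorem 2

We are given two sets of $N$ vectors in $\{0,1\}^p$, with $p=O(\log N)$.

**Step I: the sequence.** Let $d=12p$. Encode a vector $x$ of the first set and a vector $y$ of the second set as

$$a(x)=(x,\,1-x,\,0)\otimes(1,-1,-1,1),\qquad a'(y)=(y,\,0,\,1-y)\otimes(1,-1,-1,1).$$

Each of these codes $a$ lies in $\{-1,0,1\}^d$ and satisfies

$$\sum_ua_u=\sum_uu\,a_u=0,\qquad\sum_ua_u^2=4p .$$

The squared Euclidean distance between $a(x)$ and $a'(y)$ is $8p-8\langle x,y\rangle$.

Let $r$ be a perfect square of order $d^3$, with a large constant. We use the alphabet $\{0,\dots,d+2\}$ and two kinds of words of length $r$:

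- $\mathsf L$ consists of $r$ zeros.
- $\mathsf H(a)$ contains $2+a_u-a_{u-1}$ copies of each letter $u=1,\dots,d+1$, where $a_0=a_{d+1}=0$. Its remaining letters equal $d+2$.

The *gadget* of $a$ is $\mathsf H(a)\,\mathsf L\,\mathsf H(-a)\,\mathsf L$. Its four words are called *runs*. The $2N$ gadgets have total length $Z=8rN$.

The *padding* has length $P=r^4Z$. To form it, interleave the letters of $\mathsf H(0)$ and $\mathsf L$, beginning with a letter of $\mathsf H(0)$, and repeat the resulting word.

The input consists of the gadgets of the first set, then the padding, then the gadgets of the second set. Its length is $n=N\,\mathrm{polylog}(N)$.

**Step II: the geometry.** The letter $0$ has frequency $1/2$. Each letter $1,\dots,d+1$ has frequency $1/r$. The coordinate $d+2$ of $\phi$ is constant and can be dropped.

Let $h$ be the mean of $\phi$ over $\mathsf H(0)$, so that $h_u=2u/r$. Put $e=(\mathbf 1-h)/2$. Then $E:=\|e\|^2$ lies in $[1/8,1/4]$.

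Subtract $(\mathbf 1+h)/2$ from all features, which does not change the criterion. A zero letter becomes $e$. A nonzero letter becomes $-e+\pi_i$, where $\pi_i=\phi(X_i)-h$. The $\pi_i$ sum to $a$ over $\mathsf H(a)$. The identities in Step I give

$$\langle a,e\rangle=0,\qquad\|a\|^2=4p/r=:Q .$$

The sum of the features over any interval has the form $\sigma e+\pi$. Here $\sigma$ is the number of zero letters minus the number of nonzero letters, so $|\sigma|\le r$. Each coordinate of $\pi$ is at most $4d+8$ in absolute value. By the choice of $r$, we may assume $\|\pi\|\le10^{-3}$.

Define the *gain* of an interval of length $m$ as $g=\|\sigma e+\pi\|^2/m$. Then

$$|g-E\sigma^2/m|\le1/500.\tag{A.8}$$

Choose the penalty $\zeta=rE+Q/(2r)$. Minimising the criterion is equivalent to maximising the *score*, defined as the sum of $g-\zeta$ over the segments.

**Step III: there is exactly one segment that is not a run.** An $\mathsf H$ run scores $Q/(2r)$, and an $\mathsf L$ run scores $-Q/(2r)$.

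Any other interval has $\sigma^2/m\le r-1/2$, because $r$ consecutive letters that are all zero, or all nonzero, must form a run. By (A.8), such an interval scores at most $-1/20$.

The segmentation consisting of all the runs and the whole padding has score $-\zeta$. Consider instead a segmentation with $J\ge2$ segments that are not runs. Consecutive runs alternate in sign, so its runs contribute at most $(J+1)Q/(2r)\le J/1000$.

A segment that meets the middle third of the padding falls into one of two cases. If it has length at least $P/3$, then $g\le1/100$. Otherwise it lies inside the padding, so $|\sigma|\le1$ and $g\le1$.

If two or more segments meet the middle third, the score is at most $2(1-\zeta+1/1000)<-\zeta$. If only one does, it has length at least $P/3$, and the score is at most

$$-\zeta+\frac1{100}-\frac1{20}+\frac2{1000}<-\zeta .$$

So an optimal segmentation has exactly one segment $(s,t]$ that is not a run. This segment contains the padding, and its endpoints are run boundaries.

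**Step IV: reading off the answer.** The score of such a segmentation is

$$\frac{Q}{2r}\Bigl(\mathbf 1[\text{an }\mathsf H\text{ run ends at }s]-\mathbf 1[\text{an }\mathsf H\text{ run ends at }t]\Bigr)-\zeta+\frac{\sigma^2E+\|\pi\|^2}{t-s}.$$

The last term lies between $0$ and $(r^2+1)/P$, which is less than $Q/(2r)$. Hence, at an optimum, an $\mathsf H$ run ends at $s$ and none ends at $t$. In particular, $\sigma=r$.

Under these constraints, the possible values of $\pi$ are

$$0,\qquad-a(x),\qquad a'(y),\qquad a'(y)-a(x),$$

and every pair $(x,y)$ can occur.

Since $P\le t-s\le P+Z$, multiplying the last term of the score by $P$ gives $r^2E+\|\pi\|^2$, up to an error between $-2/r^2$ and $0$. Distinct values of $\|\pi\|^2$ differ by at least $1/r$. An optimal segmentation therefore maximises $\|\pi\|^2$.

That maximum equals $8p/r$ if and only if an orthogonal pair exists. So an $O(n^{2-c})$ algorithm would solve orthogonal vectors in time $N^{2-c}\,\mathrm{polylog}(N)$ for every $p=O(\log N)$. This contradicts the conjecture.

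For least squares, multiply the coordinates $1,\dots,d+1$ of $\phi$ by the rational number $r^{-1/2}$. Replace coordinate $0$ by two copies, each multiplied by $1/2$. This embeds the same instance isometrically in $\mathbb R^{d+3}$. ∎
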